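\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\DeclareMathOperator{\Avg}{Avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\title{A Simple Relational Descent Algorithm For\\ Support Vector Machine Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abo-Khamis, Im, Moseley, Pruhs and Samadian proved that a Support Vector
Machine (SVM) can be trained on an acyclic join by a deterministic descent
algorithm that never forms the join, provided that the instance is stable.
We give a short, self-contained proof of their theorem. While evaluating the
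join, we sort the partial points by their current margin and replace blocks
of geometrically growing size by their means. This does not increase the
hinge loss of any hypothesis, and it nearly preserves the hinge loss of the
current one. The usual analysis of subgradient descent needs only these two
facts. The proof uses no perturbed instances, approximate counting theorems
or regret bounds. It also improves the running time and shows that the
stability assumption can be dropped.
\end{abstract}

\section{Introduction}

Training data is often spread over the tables $R_1,\dots,R_m$ of a database,
and the training examples are the rows of the join
$J=R_1\Join\dots\Join R_m$. Tables with $n$ rows each can have a join with
$n^m$ rows. One therefore looks for a \emph{relational} algorithm, which works
on the tables themselves and is efficient whenever the join is acyclic.

For SVM training the natural candidate is gradient descent. But a coordinate
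of the gradient is a sum of terms of both signs, and approximating it within
a constant factor is $\#P$-hard even on acyclic joins~\cite[Lemma~3]{AIMPS}.
This cancellation is known as the \emph{subtraction problem}. Abo-Khamis, Im,
Moseley, Pruhs and Samadian~\cite{AIMPS} got around it by constructing a
``pseudo-gradient'' that converges on \emph{stable} instances, those whose
near-optimal solutions survive small changes to the data. We ask how much of
their argument is needed.

\begin{mdframed}
\noindent\textbf{Our Research Question:} Is there a relational
pseudo-gradient whose convergence follows directly from the usual analysis of
subgradient descent?
\end{mdframed}

\subsection{Background}

\noindent\textbf{SVM training:}
Each table has at most $n$ rows, where $n\ge2$. The join has $N\ge 1$ rows,
$d$ feature columns and one label column. As in~\cite{AIMPS}, all feature
values are scaled to $[-1,1]$. So the instance $X$ consists of points
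$x_i\in[-1,1]^d$ with labels $y_i\in\{-1,1\}$. Let $Z$ be the multiset of the
$N$ vectors $y_ix_i$. For a given $\lambda>0$, the objective is
\[
 F(\beta)=F(\beta,X)=\frac1N\sum_{z\in Z}(1-\beta\cdot z)_+ +\lambda\norm{\beta}^2 ,
\]
where $(h)_+=\max(h,0)$ and the norm is Euclidean. Let $\beta^*$ be its
minimizer. A hypothesis $\beta$ is \emph{$\rho$-approximate} for $X$ if
$F(\beta,X)\le\rho\min_u F(u,X)$.

\medskip
\noindent\textbf{Projected descent:}
Let $\calK$ be the ball of radius $\sqrt d/(2\lambda)$ about the origin, and
let $\Pi_\calK$ be the Euclidean projection onto it. Iteration $t$ of projected
descent computes a direction $G_t$, the pseudo-gradient, and moves to
$\beta^{(t+1)}=\Pi_\calK(\beta^{(t)}-\eta_tG_t)$. As in~\cite{AIMPS,Counting},
running times charge unit cost for arithmetic.

\subsection{Our Results}

We give a new proof of the main theorem of~\cite{AIMPS}. The definition of
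stability, with parameters $\alpha,\gamma>0$ and $0<\delta\le1$, is needed only
at the very end and is recalled in Section~\ref{sec:stability}.

\begin{theorem}[{\cite[Theorem 2]{AIMPS}}]\label{thm:main}
Suppose that an acyclic join defines an $(\alpha,\delta,\gamma)$-stable SVM
instance $X$. Put $\epsilon=\min(\delta/8,\alpha)$ and
$W=\epsilon^{-2}(m^3\log^2n)^2(d^2mn\log n)$. There is a pseudo-gradient,
computable in time $O(mW)$, such that after
\[
 T\ge\left(\frac{256\,d^{3/2}}{\lambda\,\delta\,F(\beta_a,X_a)}\right)^2
\]
iterations of projected descent one can compute, in time $O(W)$, a hypothesis
$\widehat\beta$ with $F(\widehat\beta,X)\le(1+\gamma)F(\beta^*,X)$.
\end{theorem}

The statement in~\cite{AIMPS} does not specify the pair $(\beta_a,X_a)$. The
proof there uses a particular $\epsilon$-perturbation $X_a$ of $X$, together
with a hypothesis that it shows to be $(1+2\delta)$-approximate for $X_a$. We
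prove the theorem for \emph{every} $\alpha$-perturbation $X_a$ and \emph{every}
$\beta_a$ that is $(1+2\delta)$-approximate for $X_a$. It follows in a few
lines from a stronger statement, which does not mention stability.

\begin{theorem}\label{thm:strong}
Let $X$ be any SVM instance defined by an acyclic join, and let
$0<\epsilon\le1$. The deterministic projected descent algorithm of
Section~\ref{sec:algorithm} takes time $O(\epsilon^{-2}m^6dn\log^3n)$ per
iteration. After any number $T\ge1$ of iterations, it holds a hypothesis
$\widehat\beta$ with
\[
 F(\widehat\beta)\le(1+\epsilon)\left(F(\beta^*)+\frac{4d}{\lambda T}\right).
\]
\end{theorem}

The proof in~\cite{AIMPS} imports two approximate counting algorithms
from~\cite{Counting}. It discards points near the margin, realizes each
pseudo-gradient as the gradient of a perturbed instance, and applies a regret
bound from online convex optimization. It selects the output using a second
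family of perturbations and an integral formula for the loss. Finally it uses
stability twice to return to $X$. Our proof consists of one inequality about
averaging a sorted list, an induction over the join tree, and a telescoping
sum. It uses no cited result as a black box.

Theorem~\ref{thm:strong} is consistent with the hardness result above, because
we make no claim that our pseudo-gradient approximates the gradient.

\begin{mdframed}
\noindent\textbf{Main Takeaway Point:} Descent needs only a convex lower bound
on the loss that is nearly tight at the current hypothesis. This is a
condition on sums of nonnegative terms, so the subtraction problem does not
arise.
\end{mdframed}

\subsection{Related Results}

The closest work, besides~\cite{AIMPS}, is the counting algorithm
of~\cite{Counting}, which builds on approximate counting of knapsack
solutions~\cite{GKMSVV} and was later adapted to quantile
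queries~\cite{Quantiles}. It passes multisets of numbers up a join tree, in
the manner of~\cite{Yannakakis,FAQ}, cuts each one at geometrically spaced
ranks, and rounds each block to an endpoint. We take this scheme, and the way
its errors compose, from~\cite{Counting}. Our change is to pass vectors and to
replace each block by its \emph{mean}.

The fact that replacing clusters by their centroids gives a lower bound for
SVM is an instance of Jensen's inequality. Park and Klabjan~\cite{PK} use it
for explicitly given data. Oracles that underestimate the loss are familiar in
the training of structural SVMs~\cite{FJ,BCFW}. Our step size, bound on the
iterates and weighted telescoping sum are those of Lacoste-Julien, Schmidt and
Bach~\cite{LSB}. What we add is the observation that block means make the
scheme of~\cite{Counting} produce a lower bound of the kind that this analysis
needs.

If a probabilistic guarantee suffices, one can avoid stability by sampling the
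join uniformly~\cite{Zhao} and using stochastic descent~\cite{Pegasos} or a
sampled coreset~\cite{Curtin}. This does not give Theorem~\ref{thm:main}, whose
guarantee holds with certainty. One could also avoid stability by running the
algorithm of~\cite{AIMPS} with $\epsilon$ polynomially small in $\lambda/d$, but
then the cost of each iteration grows with $1/\lambda$. Exact SVM subgradients
over joins are computed in~\cite{FAQAI}, in time exponential in $m$ in the
worst case. Relational coresets for data of low doubling dimension are given
in~\cite{Chen}. We know of no previous proof of Theorem~\ref{thm:main} other
than the original.

\section{Algorithm Design}

\subsection{Review of Acyclic Joins}

An acyclic join comes with a \emph{join tree}. This is a tree on the tables in
which, for each column, the tables containing that column form a connected
subtree. Root it at a table containing the label, and assign each feature to
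one table that contains it. Write $s\sim r$ if rows $s$ and $r$ agree on their
common columns. For multisets of vectors, $A\uplus B$ is the union and
$A+B=\{a+b: a\in A,\ b\in B\}$, both counted with multiplicity.

The multiset $Z$ can be built in two bottom-up passes, one for each
$y\in\{-1,1\}$. For a row $r$, let $z_r\in[-1,1]^d$ equal $y$ times the entry of
$r$ on each feature assigned to its table, and zero on the other features. If
that table has children $C_1,\dots,C_q$, where $q\ge0$, define
\begin{equation}\label{eq:join}
 A_r=\{z_r\}+U_{r,1}+\dots+U_{r,q},\qquad\text{where}\quad
 U_{r,j}=\biguplus_{s\in C_j,\ s\sim r}A_s .
\end{equation}
By induction, $A_r$ has one element for each way to extend $r$ by a row from
every table below it, with agreement along every tree edge. That element is
the sum of the vectors of the chosen rows. When $r$ is in the root, the
connectivity property says that these extensions are exactly the rows of $J$
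that extend $r$. Hence $Z=\biguplus_r A_r$, where $r$ ranges over the root table
and $A_r$ is taken from the pass in which $y$ is the label of $r$.

\subsection{Overview of Our Approach}

The multisets in~\eqref{eq:join} may contain exponentially many distinct
vectors. We reduce this number with a single operation, which depends on the
current hypothesis $\beta$. Put $\theta=\epsilon/(4m)$.

\begin{definition}\label{def:avg}
List a multiset $A$ as $a_1,\dots,a_M$ with
$\beta\cdot a_1\le\dots\le\beta\cdot a_M$. Split the list into blocks by cutting
after every position of the form $\lceil(1+\theta)^j\rceil$, $j=0,1,2,\dots$.
The multiset $\Avg(A)$ is obtained by replacing every $a_i$ by the mean of its
block. Also $\Avg(\emptyset)=\emptyset$.
\end{definition}

The points with the largest loss come first and lie in the smallest blocks, so
little of the loss at $\beta$ is averaged away. Applying $\Avg$
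throughout~\eqref{eq:join} turns $Z$ into an SVM instance with few distinct
points. Our pseudo-gradient is an exact subgradient for that instance.

\subsection{Pseudo-gradient Descent Algorithm}\label{sec:algorithm}

Start from $\beta^{(1)}=0$, and do the following for $t=1,\dots,T$.

\medskip
\noindent\textbf{Computing the Pseudo-gradient:}
\begin{enumerate}
\item With $\beta=\beta^{(t)}$, run both passes of~\eqref{eq:join}, applying
$\Avg$ to each union $U_{r,j}$ and after each of the $q$ additions. Write
$\widetilde A_r$ and $S_t$ for the multisets obtained in place of $A_r$ and $Z$.
\item Define
$F_t(u)=\frac1N\sum_{z\in S_t}(1-u\cdot z)_++\lambda\norm{u}^2$, noting that
$N=|S_t|$ because $\Avg$ preserves cardinality. Compute $F_t(\beta^{(t)})$ and
the pseudo-gradient
\[
 G_t=2\lambda\beta^{(t)}-v_t,\qquad\text{where}\quad
 v_t=\frac1N\sum_{z\in S_t:\ \beta^{(t)}\cdot z<1}z .
\]
\end{enumerate}

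\noindent\textbf{Taking a Descent Step:}
Set $\beta^{(t+1)}=\Pi_\calK(\beta^{(t)}-\eta_tG_t)$ with
$\eta_t=\frac1{\lambda(t+1)}$.

\medskip
\noindent\textbf{Choosing the Final Hypothesis:}
Keep as $\widehat\beta$ the iterate $\beta^{(t)}$ with the smallest value
$F_t(\beta^{(t)})$ seen so far.

\section{Algorithm Analysis}

Section~\ref{sec:averaging} shows that $F_t$ is a lower bound on $F$ that is
nearly tight at $\beta^{(t)}$. Section~\ref{sec:descent} proves
Theorem~\ref{thm:strong}, and Section~\ref{sec:stability} deduces
Theorem~\ref{thm:main}.

\subsection{Averaging Analysis}\label{sec:averaging}

Fix an iteration $t$ and let $\beta=\beta^{(t)}$.

\begin{definition}
For a multiset $A$, let $H_A(c,u)=\sum_{a\in A}(c-u\cdot a)_+$. A multiset $B$
is a \emph{$\rho$-proxy} for $A$ if, for all $c\in\R$ and $u\in\R^d$,
\[
 H_B(c,u)\le H_A(c,u)\qquad\text{and}\qquad H_A(c,\beta)\le\rho\,H_B(c,\beta).
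\]
\end{definition}

\begin{lemma}\label{lem:avg}
$\Avg(A)$ is a $(1+\theta)$-proxy for $A$.
\end{lemma}

\begin{proof}
The first inequality is Jensen's inequality, applied in each block to the
convex function $a\mapsto(c-u\cdot a)_+$.

For the second, note that the numbers $c-\beta\cdot a_i$ are nonincreasing in
$i$. Say that exactly $p$ of them are positive. If $p=0$ there is nothing to
prove. Otherwise choose $j$ with $(1+\theta)^j\le p<(1+\theta)^{j+1}$, and let
$k=\lceil(1+\theta)^j\rceil$, so that $k\le p\le(1+\theta)k$. Let $b_i$ be the
mean that replaces $a_i$. A block ends at position $k$, so
$\sum_{i\le k}a_i=\sum_{i\le k}b_i$. Therefore
\[
 H_A(c,\beta)=\sum_{i\le p}(c-\beta\cdot a_i)
 \le\frac pk\sum_{i\le k}(c-\beta\cdot a_i)
 =\frac pk\sum_{i\le k}(c-\beta\cdot b_i)
 \le(1+\theta)H_{\Avg(A)}(c,\beta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:model}
$F_t(u)\le F(u)$ for all $u$, and
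$F(\beta^{(t)})\le(1+\epsilon)F_t(\beta^{(t)})$.
\end{lemma}

\begin{proof}
By definition, a $\sigma$-proxy for a $\rho$-proxy is a $\rho\sigma$-proxy, and
a union of $\rho$-proxies is a $\rho$-proxy for the union. The identity
\[
 H_{A+B}(c,u)=\sum_{b\in B}H_A(c-u\cdot b,\,u)
\]
shows that replacing either summand of $A+B$ by a $\rho$-proxy gives a
$\rho$-proxy for $A+B$.

It follows by induction that $\widetilde A_r$ is a $(1+\theta)^{2w}$-proxy for
$A_r$, where $w$ is the number of tables strictly below the table of $r$.
Indeed, a child $C_j$ with $w_j$ tables below it contributes the factor
$(1+\theta)^{2w_j}$ and two applications of Lemma~\ref{lem:avg}, and
$\sum_j(w_j+1)=w$. Since $(1+\theta)^{2m}\le e^{\epsilon/2}\le1+\epsilon$, the
multiset $S_t$ is a $(1+\epsilon)$-proxy for $Z$. Now take $c=1$, divide by $N$
and add the regularizer.
\end{proof}

\subsection{Descent Analysis}\label{sec:descent}

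\begin{proof}[Proof of Theorem~\ref{thm:strong}]
\emph{Convergence.} We follow the calculation of~\cite{LSB}. The summands
in~\eqref{eq:join} are supported on disjoint sets of coordinates, and averaging
preserves both this property and membership in $[-1,1]^d$. So
$S_t\subseteq[-1,1]^d$, which gives $\norm{v_t}\le\sqrt d$ and
$\norm{G_t}\le2\sqrt d$. Moreover
\[
 \beta^{(t)}-\eta_tG_t=\frac{t-1}{t+1}\,\beta^{(t)}+\frac2{t+1}\cdot\frac{v_t}{2\lambda}
\]
is a convex combination of points of $\calK$, so the projection leaves it
unchanged.

Let $D_t=\norm{\beta^{(t)}-\beta^*}^2$. The vector $-v_t$ is a subgradient at
$\beta^{(t)}$ of the hinge part of $F_t$. Using Lemma~\ref{lem:model} and
expanding squares, we get
\begin{gather*}
 F(\beta^*)\ge F_t(\beta^*)\ge F_t(\beta^{(t)})-G_t\cdot(\beta^{(t)}-\beta^*)+\lambda D_t,\\
 D_{t+1}\le D_t-2\eta_t\,G_t\cdot(\beta^{(t)}-\beta^*)+4d\,\eta_t^2 .
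\end{gather*}
Eliminate the inner product and multiply by $t$:
\[
 t\bigl(F_t(\beta^{(t)})-F(\beta^*)\bigr)
 \le\frac\lambda2\bigl((t-1)t\,D_t-t(t+1)D_{t+1}\bigr)+\frac{2d}\lambda .
\]
Summed over $t=1,\dots,T$, the right side telescopes to at most $2dT/\lambda$.
The weights $t$ add up to at least $T^2/2$, so
$\min_tF_t(\beta^{(t)})\le F(\beta^*)+4d/(\lambda T)$. Finally,
$F(\widehat\beta)\le(1+\epsilon)\min_tF_t(\beta^{(t)})$ by
Lemma~\ref{lem:model}.

\smallskip
\emph{Running time.} Store each multiset as a list of vectors with positive
integer multiplicities. Every multiset has at most $n^m$ elements. Hence
sorting takes $O(m\log n)$ comparisons per list entry, and $\Avg$ returns a list
of length at most
\[
 K=2+\log_{1+\theta}n^m=O(\epsilon^{-1}m^2\log n).
\]
To apply $\Avg$ to a list of length $\ell$, sort it and sweep through it once,
splitting the multiplicity of an entry wherever a cut falls. This takes time
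$O((\ell+K)\,dm\log n)$.

For each tree edge, sort the rows of both tables by their common columns. The
union $U_{r,j}$ depends only on the values of $r$ in these columns, so it is
formed and averaged once per group of child rows. These unions have total
length at most $nK$. Each of the at most $n$ parent rows then needs one
addition, which gives a list of length at most $K^2$. The final list for $S_t$
has length at most $nK$. So an iteration takes time
$O(m\cdot nK^2\cdot dm\log n)=O(\epsilon^{-2}m^6dn\log^3n)$.
\end{proof}

\begin{remark}
On rational input all numbers have polynomial length. Within one iteration,
the product of the input denominators and of all block sizes is a common
denominator for the stored vectors. Across iterations,
$\beta^{(t+1)}=\frac1{\lambda t(t+1)}\sum_{s\le t}s\,v_s$.
\end{remark}

\subsection{Stability Analysis}\label{sec:stability}

An \emph{$\alpha$-perturbation} of $X$ multiplies each coordinate of each point
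by its own factor in $[1-\alpha,1+\alpha]$. In particular $X$ is an
$\alpha$-perturbation of itself.

\begin{definition}[\cite{AIMPS}]\label{def:stable}
Let $\delta\le1$. The instance $X$ is \emph{$(\alpha,\delta,\gamma)$-stable} if
any two $\alpha$-perturbations $X'$ and $X''$ of $X$ satisfy the following.
\begin{enumerate}
\item[(i)] The optimal hypothesis for $X'$ is $(1+\delta)$-approximate for
$X''$.
\item[(ii)] Every $(1+2\delta)$-approximate hypothesis for $X'$ is
$(1+\gamma)$-approximate for $X''$.
\end{enumerate}
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:strong}. An iteration takes time $O(W)$, and
$\widehat\beta$ is available at no extra cost. It remains to compare the error
term $4d/(\lambda T)$ with $F(\beta^*)$. Write $\kappa=d/\lambda$.

If $\norm{\beta^*}\le1/(2\sqrt d)$, then every hinge term is at least $1/2$.
Otherwise the regularizer is at least $1/(4\kappa)$. Thus
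$F(\beta^*)\ge\min\{\frac12,\frac1{4\kappa}\}$.

Next, $F(\beta_a,X_a)\le(1+2\delta)F(0,X_a)\le3$, so $T\ge(64\kappa/\delta)^2$.
As $T$ is a positive integer, also $T\ge\sqrt T\ge64\kappa/\delta$. Hence
\[
 \frac{4\kappa}T\le\min\Bigl\{\frac\delta{16},\frac{\delta^2}{1024\,\kappa}\Bigr\}
 \le\frac\delta8F(\beta^*),
\]
and so $F(\widehat\beta)\le(1+\delta/8)^2F(\beta^*)\le(1+2\delta)F(\beta^*)$.
Condition (ii) with $X'=X''=X$ now gives
$F(\widehat\beta)\le(1+\gamma)F(\beta^*)$.
\end{proof}

\end{document}
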